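# The Minimax Regret of Multitask Representation Learning in Contextual Bandits with Oblivious Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask representation learning (MRL) lets an agent that plays $M$ contextual bandits learn one $k$-dimensional representation for all of them. For a general representation class with log-covering number $L$ and eluder dimension $d$, the best known regret over $T$ steps is $\tilde O(\sqrt{MdT(Mk+L)})$ (Lu et al., 2025). This bound charges every task $\sqrt{dkT}$, however many tasks there are. We show that for i.i.d. noise, stochastic or obliviously adversarial contexts, and long horizons, the minimax regret is

$$\tilde\Theta\Big(Mk\sqrt T+M^{3/4}(kL)^{1/4}\sqrt{dT}+\sqrt{MdLT}\Big).$$

The upper and lower bounds match in all five parameters. The upper bound holds for non-linear classes and arbitrary changing action sets, and it needs no task diversity. It rests on a design lemma that turns logarithmically many average-case guarantees into a guarantee for every action. The lower bound uses a random non-linear class whose eluder dimension we bound directly.

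## 1 Introduction

Sequential decision problems with large input spaces need many samples. MRL reduces this cost by training related tasks together. A shared backbone $\phi\in\Phi$ maps each context-action pair to $\mathbb R^k$, and each task fits a linear head on top of it.

Lu et al. (2022, 2025) analyzed this model for an unknown non-linear backbone. The main theorem of Lu et al. (2025) gives their GFUCB algorithm the regret bound

$$\tilde O\big(M\sqrt{dkT}+\sqrt{MdLT}\big).\tag{1}$$

An agent that knew the backbone would pay only $\tilde O(Mk\sqrt T)$. Bound (1) stays a factor $\sqrt{d/k}$ above this for every $M$, and $d$ can be very large for non-linear classes. It therefore leaves open how much can be gained from sharing.

### 1.1 Our Contribution

Define

$$\mathcal R=Mk\sqrt T+M^{3/4}(kL)^{1/4}\sqrt{dT}+\sqrt{MdLT}.$$

**A Sharper Regret Bound:** We give an algorithm with regret $\tilde O(\mathcal R+Md(k+L))$. When $Mk\ge L$ and $T$ is large, this improves (1) by the factor $\min\{(Mk/L)^{1/4},\sqrt{d/k}\}$. The eluder dimension only has to be bounded on the inputs of each single task.

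**A Matching Lower Bound:** Every algorithm suffers $\Omega(\mathcal R)$ on some class, even with i.i.d. contexts. As a consequence, $\tilde\Theta(d^2L/k^3)$ tasks are necessary and sufficient, in the worst case, to match an agent that knows the backbone.

**Technical Contribution:** Exploring with an approximately correct backbone can amplify its error by $\sqrt k$. Lemma 4 avoids this loss with a logarithmic number of optimal designs. Lemma 7 bounds the eluder dimension of a random class that contains exponentially many backbones.

**Scope:** We assume i.i.d. noise and contexts that do not react to the agent's history. The martingale analysis behind (1) also allows reactive contexts, and we claim no improvement for those.

## 2 Related Work

For linear backbones in ambient dimension $D$, Hu et al. (2021) proved the upper bound $\tilde O(M\sqrt{DkT}+D\sqrt{MkT})$ and the lower bound $\Omega(Mk\sqrt T+D\sqrt{MkT})$. They conjectured that the upper bound is tight. Yang et al. (2021, 2022) and Cella et al. (2023) removed $D$ from the term linear in $M$, using either ellipsoidal action sets with diverse tasks or distributional assumptions on the actions. Duong et al. (2026) dispense with diversity for tasks that arrive in sequence. Their bound needs ellipsoidal action sets and contains a $T^{2/3}$ term.

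For general classes, Russo and Van Roy (2013) introduced the eluder dimension. Wang et al. (2020) and Ye et al. (2023) related it to sums of sensitivity scores, and our Lemma 2 is a version of their bounds. The closest work is Lu et al. (2022, 2025), whose model we adopt.

We borrow several further ideas. Splitting rounds into levels, so that each design is independent of its own noise, comes from Auer (2002) and Chu et al. (2011). That a squared norm in dimension $n$ can be tested at scale $\sqrt n$ is classical (see Baraud, 2002). Log-determinant designs go back to Kiefer and Wolfowitz (1960). The amplification of misspecification was studied by Du et al. (2020) and Lattimore et al. (2020).

These works leave two questions open for general classes:

- Must the regret per task depend on $d$ when there are many tasks?
- What is the optimal regret for a given number of tasks?

For oblivious contexts, the answer to the first is no, and the answer to the second is $\mathcal R$.

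## 3 Preliminaries

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$. We write $|v|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithms. For a failure probability $\delta\in(0,1)$, put $\iota=\log(3kMT/\delta)$. Put $\alpha=1/(kMT)$.

### 3.2 Multitask Contextual Bandits

An *input* is a context-action pair $x\in\mathcal X$. At step $t$, task $i$ reveals a context and an action set, which together give a set of inputs $\mathcal X_{t,i}$. The agent picks a tuple $\mathbf x_t\in\prod_i\mathcal X_{t,i}$ and observes $R_{t,i}=f^{(i)}(x_{t,i})+\eta_{t,i}$ for each $i$. With $F(\mathbf x)=\sum_if^{(i)}(x_i)$, the regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\Big(\max_{\mathbf x\in\prod_i\mathcal X_{t,i}}F(\mathbf x)-F(\mathbf x_t)\Big).$$

### 3.3 Eluder Dimension

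**Definition 1** (Russo and Van Roy, 2013). *$\dim_E(\mathcal F,\epsilon)$ is the largest $n$ for which there are $\epsilon'\ge\epsilon$, inputs $x_1,\dots,x_n$ and functions $g_1,\dots,g_n\in\mathcal F-\mathcal F$ such that, for every $j$,*

$$\sum_{l<j}g_j(x_l)^2\le\epsilon'^2\quad\text{and}\quad|g_j(x_j)|>\epsilon'.$$

## 4 Main Results for Contextual Bandits

### 4.1 Assumptions

**Assumption 1.1 (Shared Representation).** *For some $\phi^\star$ in a known class $\Phi$, every task satisfies $f^{(i)}=\phi^{\star\top}\theta_i$ and $|f^{(i)}|\le1$.*

**Assumption 1.2 (Noise and Contexts).** *The $\eta_{t,i}$ are independent, centered and 1-sub-Gaussian. Within each task they have a common unknown law. The array $(\mathcal X_{t,i})$ is independent of the noise and of the agent's randomness, and is otherwise arbitrary.*

**Assumption 1.3 (Bounded Norms).** *$|\phi(x)|\le1$ for all $\phi\in\Phi$ and all $x$, and $|\theta_i|\le\sqrt k$.*

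**Assumption 1.4 (Bounded Complexity).** *$\Phi$ has an $\alpha$-cover $\bar\Phi\subseteq\Phi$ in the norm $\sup_x|\phi(x)|$, with $\log|\bar\Phi|\le L$ and $L\ge1$. Let $\mathcal F=\{\phi^\top w:\phi\in\Phi,\ |w|\le\sqrt k\}$. The inputs offered to task $i$ lie in a set $\mathcal X_i$ with $\dim_E(\mathcal F|_{\mathcal X_i},\alpha)\le d$, where $d\ge k$.*

Taking $\mathcal X_i=\mathcal X$ gives the complexity assumption of Lu et al. (2025).

We take the sets $\mathcal X_{t,i}$ to be finite, and their sizes never enter the bounds. An infinite set can be replaced by a finite subset that approximates every input within $\alpha$ under all $\phi\in\bar\Phi$ at once. This costs $O(1)$ total regret.

### 4.2 Algorithm Details

Let $c_0$ and then $c_1$ be sufficiently large absolute constants. Set

$$\gamma=c_0\iota(\sqrt{MkL}+L),\qquad\beta=Mk+\gamma,\qquad\lambda=\gamma/\beta,\qquad\rho=1/(k+L),$$

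$$J=\lceil\log_2(2MkT)\rceil,\qquad K=\lceil\log_2(T+1)\rceil,\qquad p_\ell=\frac{2^{\ell-1}}{(2J+1)(2^K-1)}.$$

Note that $1/(2Mk)\le\lambda\le1$.

Each round receives an independent random *label*. Level $\ell\in[K]$ has *coverage* labels $(\ell,j,\mathsf c)$ for $0\le j\le J$ and *head* labels $(\ell,j,\mathsf h)$ for $1\le j\le J$. Each label of level $\ell$ has probability $p_\ell$.

> **Algorithm 1: Test-and-Design Elimination**
>
> For $t=1,\dots,T$:
> 1. Set $\mathbf S^1=\prod_i\mathcal X_{t,i}$.
> 2. For $\ell=1,\dots,K$, run Steps 1–4 below on $\mathbf S^\ell$. They return a tuple $\mathbf z_t^\ell\in\mathbf S^\ell$, distributions $\pi_1^\ell,\dots,\pi_J^\ell$ on $\mathbf S^\ell$, and a subset $\mathbf S^{\ell+1}\subseteq\mathbf S^\ell$.
> 3. Draw the label. On $(\ell,j,\mathsf c)$, play $\mathbf z_t^\ell$. On $(\ell,j,\mathsf h)$, play a sample from $\pi_j^\ell$.

We describe one level at round $t$ and drop the index $\ell$. All ties and arbitrary choices are settled by fixed rules.

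Let $D_j^{\mathsf c}$ and $D_j^{\mathsf h}$ be the earlier rounds with labels $(\ell,j,\mathsf c)$ and $(\ell,j,\mathsf h)$. Let $D_j$ be their union, with $D_0^{\mathsf h}=\emptyset$. For $w=(w_1,\dots,w_M)\in\mathbb R^{Mk}$, write $\phi w$ for the multihead function $(\phi^\top w_i)_{i\in[M]}$.

For a scalar function $g$, put $\|g\|_{D,i}^2=\sum_{s\in D}g(x_{s,i})^2$. For a multihead function, put $\|g\|_D^2=\sum_i\|g^{(i)}\|_{D,i}^2$. The *sensitivity* of $x$ under a seminorm is

$$\omega(x,\|\cdot\|)=\max\Big\{\frac{g(x)^2}{\lambda+\|g\|^2}:\ g=\phi^\top v-\psi^\top v',\ \ \phi,\psi\in\bar\Phi,\ \ |v|^2+|v'|^2=1\Big\}.$$

By homogeneity, for all $v,v'\in\mathbb R^k$ the function $g=\phi^\top v-\psi^\top v'$ satisfies

$$g(x)^2\le\omega(x,\|\cdot\|)\big(\|g\|^2+\lambda|v|^2+\lambda|v'|^2\big).\tag{2}$$

**Step 1 (Coverage).** Call $x$ *safe* for task $i$ if, for every $0\le j\le J$,

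$$|D_j^{\mathsf c}|\ge2k\quad\text{and}\quad\omega(x,\|\cdot\|_{D_j^{\mathsf c},i})\le\rho.\tag{3}$$

The earlier proposals $\mathbf z_s$, whether played or not, define the seminorms

$$\|g\|_{Z,i}^2=p\sum_{s<t}\mathbb I\{z_{s,i}\text{ was safe at round }s\}\,g(z_{s,i})^2,\qquad\|g\|_Z^2=\sum_i\|g^{(i)}\|_{Z,i}^2.$$

Put $\omega_i(x)=\omega(x,\|\cdot\|_{Z,i})$. Call $x$ *regular* for task $i$ if it is safe and $\omega_i(x)\le1$. Let $\mathbf z_t$ attain

$$U=\max_{\mathbf x\in\mathbf S}\bigg\{\Big(\gamma\sum_{i:\,x_i\text{ regular}}\omega_i(x_i)\Big)^{1/2}+\#\{i:x_i\text{ not regular}\}\bigg\}.\tag{4}$$

**Step 2 (Test).** For each $0\le j\le J$, let $n=|D_j|$. If $n<2k$, set $\Phi_j=\bar\Phi$. Otherwise, let $y_i\in\mathbb R^n$ hold the rewards of task $i$ on $D_j$, and let $X_i\in\mathbb R^{n\times k}$ hold its features under $\phi$. Define

$$\Gamma_i=X_i(X_i^\top X_i+\lambda I)^{-1}X_i^\top,\qquad\operatorname{score}(\phi)=\sum_i\frac{n}{n-\operatorname{tr}\Gamma_i}\,y_i^\top(I-\Gamma_i)y_i.$$

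Let $\Phi_j$ contain the $\phi\in\bar\Phi$ whose score is within $8\gamma$ of the minimum.

**Step 3 (Design).** Choose $\phi_0\in\Phi_0$. Let $\Sigma(\mathbf x)$ be the block-diagonal $Mk\times Mk$ matrix whose $i$th block is $\mathbb I\{x_i\text{ regular}\}\phi_0(x_i)\phi_0(x_i)^\top$. For a nonnegative measure $\nu$ on $\mathbf S$, let $|\nu|$ be its mass and put $\Sigma(\nu)=\sum_{\mathbf x}\nu(\mathbf x)\Sigma(\mathbf x)$. Define the leverage

$$b_j(\phi,\mathbf x)=\sum_i\phi(x_i)^\top\Big(I+\sum_{s\in D_j^{\mathsf h}}\phi(x_{s,i})\phi(x_{s,i})^\top\Big)^{-1}\phi(x_i).$$

Start from $V_0=I$ and $\tau_1=1/T$. For $j=1,\dots,J$:

1. Let $\nu_j$ maximize $\log\det(V_{j-1}+\Sigma(\nu))-\tau_j|\nu|$. Put $\pi_j=\nu_j/|\nu_j|$, or any distribution on $\mathbf S$ if $\nu_j=0$.
2. Let $\phi_j$ minimize $\mathbb E_{\mathbf x\sim\pi_j}b_j(\phi,\mathbf x)$ over $\phi\in\Phi_j$.
3. For $v,v'\in\mathbb R^{Mk}$, put
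$$Q_j(v,v')=\|\phi_jv'\|_{D_j^{\mathsf h}}^2+\lambda^{-1}\|\phi_0v-\phi_jv'\|_Z^2+|v|^2+|v'|^2.$$
Define the block-diagonal matrix $H_j\succeq I$ by $v^\top H_jv=\min_{v'}Q_j(v,v')$.
4. Set $V_j=V_{j-1}+H_j$, $\epsilon_j=\operatorname{tr}(H_j^{-1}\Sigma(\pi_j))$ and $\tau_{j+1}=\tau_j+2\epsilon_j+1/T$.

**Step 4 (Elimination).** Let $\hat v_0,\dots,\hat v_J\in\mathbb R^{Mk}$ minimize

$$|v_0|^2+\sum_{j=1}^J\Big[\sum_{s\in D_j^{\mathsf h}}\sum_i\big(R_{s,i}-\phi_j(x_{s,i})^\top v_{j,i}\big)^2+\lambda^{-1}\|\phi_0v_0-\phi_jv_j\|_Z^2+|v_0|^2+|v_j|^2\Big].\tag{5}$$

Define an estimate and a width by

$$\hat F(\mathbf x)=\sum_{i:\,x_i\text{ regular}}\phi_0(x_i)^\top\hat v_{0,i},\qquad W=c_1\iota\big(U+\sqrt{\beta\tau_{J+1}}\big).$$

The next level receives the tuples $\mathbf x\in\mathbf S$ with $\hat F(\mathbf x)\ge\max_{\mathbf S}\hat F-2W$.

**Intractability.** The algorithm searches over a cover and over action tuples. As with GFUCB, the guarantee is statistical, and we do not claim computational efficiency.

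### 4.3 Regret Bound

**Theorem 1.1.** *Under Assumptions 1.1 to 1.4, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\operatorname{Reg}(T)\lesssim\iota^7\Big(Mk\sqrt T+M^{3/4}(kL)^{1/4}\sqrt{dT}+\sqrt{MdLT}+Md(k+L)\Big).$$

The proof is in Appendix A. The algorithm does not need to know $d$. Once $T\ge d(k+L)^2/k$, the bound never exceeds (1) by more than logarithmic factors.

For linear backbones in dimension $D$, we have $d=\tilde O(D)$ and $L=\tilde O(Dk)$. The bound becomes

$$\tilde O\big(Mk\sqrt T+(MD)^{3/4}\sqrt{kT}+D\sqrt{MkT}+MD^2k\big).$$

Hence the bound of Hu et al. (2021) is not tight under Assumption 1.2.

### 4.4 Lower Bound

**Theorem 1.2.** *There is an absolute constant $c_2$ with the following property. Let $\iota_0=\log(3kMTd)$, and suppose that*

$$d\ge c_2k\iota_0,\qquad c_2\iota_0\le L\le Md/c_2,\qquad T\ge d^2(k+L)^2.$$

*Then there is a class $\Phi$ for which every algorithm has $\mathbb E\operatorname{Reg}(T)=\Omega(\mathcal R)$ on some instance satisfying Assumptions 1.1 to 1.4. The noise is standard Gaussian, and each task has i.i.d. contexts. If $L\le d/c_2$, then $\dim_E(\mathcal F,\alpha)\le d$ on the whole input space.*

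The proof is in Appendix B. In this range $Md(k+L)\le Mk\sqrt T$. Theorem 1.1 with $\delta=1/(MT)$ therefore shows that the minimax expected regret is $\tilde\Theta(\mathcal R)$. It has three regimes.

| Number of tasks | Bound (1) | Minimax regret |
|---|---|---|
| $M\le L/k$ | $\sqrt{MdLT}$ | $\sqrt{MdLT}$ |
| $L/k\le M\le d^2L/k^3$ | $M\sqrt{dkT}$ | $M^{3/4}(kL)^{1/4}\sqrt{dT}$ |
| $M\ge d^2L/k^3$ | $M\sqrt{dkT}$ | $Mk\sqrt T$ |

This is a worst case over classes, so a particular class, such as the linear one, may be easier. For $L>d/c_2$, the lower bound is stated with the per-task eluder dimension of Assumption 1.4.

### 4.5 Mechanism Behind Multitask Learning

Estimating all the heads leaves a squared error of order $\beta\approx Mk+L$. GFUCB propagates this whole error through the eluder dimension, which gives $\sqrt{MdT\beta}$.

Checking whether a backbone fits is cheaper. After the normalization in Step 2, the noise contributes the same expected amount to every score, so only its fluctuation $\gamma\approx\sqrt{MkL}+L$ matters. Algorithm 1 propagates $\gamma$ through dimension $d$ and $\beta$ through dimension $k$. The total is $\sqrt{MdT\gamma}+\sqrt{MkT\beta}$.

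A backbone that passes the test may still be wrong on exactly the inputs that its own design selects. Step 3 therefore lets a new backbone $\phi_j$ interpret the data of each design $\pi_j$, after passing a test on those data. Each such stage halves the mass of the design that is still needed. Logarithmically many stages suffice, so each stage can use its own rounds and its own independent noise.

## 5 Conclusion

For oblivious contexts and long horizons, we determined the minimax regret of MRL over general function classes up to logarithms. Between the known rate for few tasks and the known-backbone rate lies an unavoidable $M^{3/4}$ regime. We leave open the best $T$-independent term, the exact rate when $L\gg d$ and the eluder dimension is measured on the whole input space, and the extension to MDPs.

## Appendix A. Bandit Regret Bound Analysis

### A.1 Algorithm Procedure

Condition on the array $(\mathcal X_{t,i})$. Let $\bar\phi\in\bar\Phi$ be within $\alpha$ of $\phi^\star$. Put $\theta=(\theta_i)_i$ and $\bar f=\bar\phi\theta$. Then

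$$|\bar f^{(i)}-f^{(i)}|\le\frac1{MT},\qquad\lambda|\theta|^2\le\gamma.\tag{6}$$

**Lemma 0.** *Condition also on all labels and on the random seeds used to sample from the $\pi_j$. Then the tuples played in rounds labelled $(\ell,j,\cdot)$ are independent of the noise in those rounds.*

*Proof.* Order the pairs $(\ell,j)$ lexicographically. The sets $\mathbf S^\ell$ are computed from data of lower levels. Step 1 uses only these sets, the labels and its own earlier proposals. The distribution $\pi_j$ uses, in addition, only the data in $D_0,\dots,D_{j-1}$. By induction, all tuples played by the pair $(\ell,j)$ are functions of the noise of earlier pairs. Different pairs own disjoint, fixed sets of rounds, which proves the claim. ∎

We use two standard inequalities. Each holds with probability at least $1-2e^{-r}$.

**(HW)** (Rudelson and Vershynin, 2013.) If $\eta$ has independent centered 1-sub-Gaussian entries and $A$ is fixed, then

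$$|\eta^\top A\eta-\mathbb E\eta^\top A\eta|\lesssim\|A\|_F\sqrt r+\|A\|r.$$

**(M)** If $Y_t\in[0,b]$ is adapted and has conditional mean $\bar Y_t$ given the past, then

$$\sum_t\bar Y_t\le2\sum_tY_t+2br\qquad\text{and}\qquad\sum_tY_t\le2\sum_t\bar Y_t+br.$$

Inequality (M) follows from Markov's inequality for the exponential supermartingales given by $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. We apply it in the natural filtration of the rounds, without the conditioning of Lemma 0.

### A.2 Main Proof Sketch

The test keeps $\bar\phi$, and every backbone it keeps fits the true means within $O(\gamma)$.

**Lemma 1.** *With probability at least $1-\delta/4$, for all $\ell,j,t$:*

1. *$\bar\phi\in\Phi_j$.*
2. *If $|D_j|\ge2k$, every $\phi\in\Phi_j$ has heads $w$ with $\|f-\phi w\|_{D_j}^2+\lambda|w|^2\le32\gamma$.*
3. *For every $\phi\in\bar\Phi$, the projection of the noise on $D_j^{\mathsf h}$ onto $\{(\phi v)|_{D_j^{\mathsf h}}:v\in\mathbb R^{Mk}\}$ has squared norm at most $\beta$.*

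The next lemma is the only place where the eluder dimension is used.

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathcal X_i$ with $n\le T$, and put $\|g\|_t^2=\sum_{s<t}g(x_s)^2$. Then $\sum_t\min\{1,\omega(x_t,\|\cdot\|_t)\}\lesssim d\iota^2$.*

Different stages are tested on different rounds. The seminorm $\|\cdot\|_Z$ lets us compare them.

**Lemma 3.** *With probability at least $1-\delta/4$, for all $\ell,j,t,i$ and all $g=\phi^\top v-\psi^\top v'$ with $\phi,\psi\in\bar\Phi$,*

$$\|g\|_{Z,i}^2\lesssim\iota\big(\|g\|_{D_j^{\mathsf c},i}^2+\lambda|v|^2+\lambda|v'|^2\big).$$

The central lemma is deterministic. It bounds the leverage of every tuple by the $J$ averages $\epsilon_j$.

**Lemma 4.** *For every $\mathbf x\in\mathbf S$,*

$$\operatorname{tr}(V_J^{-1}\Sigma(\mathbf x))\le2\tau_{J+1}=\frac{2(J+1)}T+4\sum_{j=1}^J\epsilon_j.$$

These facts show that the widths are valid and have a small sum.

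**Lemma 5.** *On the events of Lemmas 1 and 3, $|\hat F(\mathbf x)-F(\mathbf x)|\le W$ for every level, round and $\mathbf x\in\mathbf S$.*

**Lemma 6.** *On the event of Lemma 1, and outside a further event of probability $\delta/4$, every level satisfies*

$$p_\ell\sum_tW_t^\ell\lesssim\iota^3\big(\sqrt{\beta MkT}+\sqrt{\gamma MdT}\big)+\iota^5Md(k+L).$$

*Proof of Theorem 1.1.* By Lemma 5, an optimal tuple survives every level, and every tuple in $\mathbf S^{\ell+1}$ has regret at most $4W_t^\ell$. Level 1 is played with probability at most $1/T$, and no round costs more than $2M$. Since $p_{\ell+1}=2p_\ell$, the conditional expected regrets of the rounds sum to at most

$$2M+8(2J+1)\sum_{\ell<K}p_\ell\sum_tW_t^\ell.$$

By (M), outside an event of probability $\delta/4$, the realized regret is at most twice this quantity plus $O(M\iota)$. Now apply Lemma 6 and $J,K\lesssim\iota$. Since $k\le d$,

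$$\sqrt{\beta MkT}\le Mk\sqrt T+\sqrt{\gamma MdT}.$$

Substituting the value of $\gamma$ gives the theorem. ∎

### A.3 Detailed Proof

*Proof of Lemma 1.* Fix $\ell,j,t$ and $\phi$. By Lemma 0, we may treat the inputs on $D_j$ as fixed. Take $r=L+O(\iota)$, large enough for a union bound over all these choices.

For part 3, apply (HW) to a projection of rank at most $Mk$. This gives the bound $Mk+O(\sqrt{Mkr}+r)\le\beta$.

Part 1 is immediate when $n<2k$, so assume $n\ge2k$. Put $a_i=n/(n-\operatorname{tr}\Gamma_i)\in[1,2]$. Let $A$ be block diagonal with blocks $a_i(I-\Gamma_i)$, so that $0\preceq A\preceq2I$. View $f$ and $\eta$ as vectors indexed by $D_j\times[M]$, and put $m(\phi)=f^\top Af$. Then

$$\operatorname{score}(\phi)-|\eta|^2=m(\phi)+2\eta^\top Af+\eta^\top(A-I)\eta.$$

The $i$th block of $A-I$ equals $-a_i\big(\Gamma_i-\frac{\operatorname{tr}\Gamma_i}nI\big)$. It has trace zero and squared Frobenius norm at most $4k$. The noise variance is constant within each block, so the last term has mean zero. By (HW), its absolute value is $O(\sqrt{Mkr}+r)$.

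Since $|Af|^2\le2m(\phi)$, the sub-Gaussian tail bound gives

$$2|\eta^\top Af|\le4\sqrt{r\,m(\phi)}\le m(\phi)/2+8r.$$

For large $c_0$, we conclude that simultaneously for all $\phi$,

$$m(\phi)/2-\gamma\le\operatorname{score}(\phi)-|\eta|^2\le3m(\phi)/2+\gamma.\tag{7}$$

The ridge identity $y^\top(I-\Gamma_i)y=\min_v\{|y-X_iv|^2+\lambda|v|^2\}$ shows that $m(\phi)$ lies between $\min_w\{\|f-\phi w\|_{D_j}^2+\lambda|w|^2\}$ and twice this minimum. By (6), $m(\bar\phi)\le2(1+\gamma)\le4\gamma$.

The middle expression in (7) is therefore at most $7\gamma$ for $\bar\phi$, and it is at least $-\gamma$ for every $\phi$. This proves part 1. For any $\phi\in\Phi_j$ it is at most $15\gamma$, so $m(\phi)\le32\gamma$. This proves part 2. ∎

*Proof of Lemma 2.* Let $g_t$ attain the $t$th sensitivity. Terms with $|g_t(x_t)|\le\alpha$ contribute at most $T\alpha^2/\lambda\le2$. Split the remaining indices into $O(\iota^2)$ dyadic groups on which

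$$\epsilon<|g_t(x_t)|\le2\epsilon,\qquad b/2<\lambda+\|g_t\|_t^2\le b,\qquad\epsilon\ge\alpha.$$

Process one group in order. Put $t$ into the first bucket $B$, possibly empty, with $\sum_{s\in B}g_t(x_s)^2\le\epsilon^2$. Fewer than $b/\epsilon^2$ buckets can fail this condition, so at most $b/\epsilon^2+1$ buckets are used. By Definition 1, each has at most $d$ elements. The group therefore contributes at most

$$(b/\epsilon^2+1)\,d\,\min\{1,8\epsilon^2/b\}\le9d.\qquad∎$$

*Proof of Lemma 3.* By homogeneity, assume $|v|^2+|v'|^2=1$. First fix $\ell,j,i,\phi,\psi$, and fix $(v,v')$ in a $\sqrt{\lambda/(2T)}$-net of the unit sphere. The net has $e^{O(k\iota)}$ points.

Let $S_t$ be the value of $\lambda+\|g\|_{D_j^{\mathsf c},i}^2$ at round $t$, and put

$$y_t=\mathbb I\{z_{t,i}\text{ is safe}\}\,g(z_{t,i})^2/S_t.$$

By (3), $y_t\in[0,\rho]$, and $y_t$ is determined before the label of round $t$ is drawn. On rounds labelled $(\ell,j,\mathsf c)$ we have $S_{t+1}\ge(1+y_t)S_t$. The sum of $y_t$ over those rounds is thus at most $2\log(1+2T/\lambda)\lesssim\iota$.

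Apply (M) to $y_t$ times the indicator of that label, with $r=O(L+k\iota)$. After a union bound, $p\sum_ty_t\lesssim\iota+\rho r\lesssim\iota$. Since $S_t$ is nondecreasing,

$$\|g\|_{Z,i}^2=p\sum_{s<t}y_sS_s\lesssim\iota S_t\qquad\text{for every }t.$$

Replacing a general $(v,v')$ by its nearest net point changes $g$ by at most $\sqrt{\lambda/T}$ pointwise. Each of the two seminorms then changes by at most $\sqrt\lambda$, which only affects the constant. ∎

*Proof of Lemma 4.* Define $\nu_{J+1}$ by the same rule as the other $\nu_j$. The maximizers exist because $\mathbf S$ is finite and $\tau_j>0$. First-order optimality gives

$$\operatorname{tr}\big((V_{j-1}+\Sigma(\nu_j))^{-1}\Sigma(\mathbf x)\big)\le\tau_j\qquad\text{for all }\mathbf x\in\mathbf S,\tag{8}$$

with equality on the support of $\nu_j$. Integrating against $\nu_1$ gives $\tau_1|\nu_1|\le Mk$, so $|\nu_1|\le MkT$.

Now compare $\nu_{j+1}$ with the zero measure, and use $\log\det(A+B)-\log\det A\le\operatorname{tr}(A^{-1}B)$ twice:

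$$\begin{aligned}
\tau_{j+1}|\nu_{j+1}|&\le\log\det(V_j+\Sigma(\nu_{j+1}))-\log\det V_j\\
&\le\log\det(V_j+\Sigma(\nu_j)+\Sigma(\nu_{j+1}))-\log\det V_j\\
&\le\operatorname{tr}(V_j^{-1}\Sigma(\nu_j))+\operatorname{tr}\big((V_j+\Sigma(\nu_j))^{-1}\Sigma(\nu_{j+1})\big)\\
&\le\epsilon_j|\nu_j|+\tau_j|\nu_{j+1}|.
\end{aligned}$$

The last line uses $V_j\succeq H_j$ for the first term. It uses $V_j\succeq V_{j-1}$ and (8) for the second.

Since $\tau_{j+1}-\tau_j>2\epsilon_j$, we get $|\nu_{j+1}|\le|\nu_j|/2$. Hence $|\nu_{J+1}|\le1$, and so $\Sigma(\nu_{J+1})\preceq I\preceq V_J$. Inequality (8) for $j=J+1$ now gives the claim. ∎

*Proof of Lemma 5.* If some $|D_j^{\mathsf c}|<2k$, no input is regular. Then $\hat F=0$ and $U=M$, so the claim holds.

Otherwise, let $w_j$ be the heads that Lemma 1 provides for $\phi_j$, for $0\le j\le J$. Lemma 3 and (6) give

$$\|\bar f-\phi_jw_j\|_Z^2+\lambda|w_j|^2+\lambda|\theta|^2\lesssim\iota\gamma.\tag{9}$$

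*Backbone error.* Apply (2) to each task, then Cauchy–Schwarz, (9) and (4):

$$\sum_{i:\,x_i\text{ regular}}\big|\phi_0(x_i)^\top w_{0,i}-\bar f^{(i)}(x_i)\big|\lesssim\Big(\iota\gamma\sum_{i:\,x_i\text{ regular}}\omega_i(x_i)\Big)^{1/2}\le\sqrt\iota\,U.$$

*Head error.* Write (5) as $|Y-\mathbf Av|^2$ for $v=(v_0,\dots,v_J)$. The vector $Y$ holds the rewards in the observation rows and zeros elsewhere, and

$$|\mathbf Av|^2=|v_0|^2+\sum_jQ_j(v_0,v_j)\ge v_0^\top V_Jv_0.$$

With $w=(w_0,\dots,w_J)$, the vector $\mathbf A(\hat v-w)$ is the projection of $Y-\mathbf Aw$ onto the range of $\mathbf A$. Write $Y-\mathbf Aw=e+\eta$, where $\eta$ is the noise in the observation rows.

Lemma 1 gives $\|f-\phi_jw_j\|_{D_j^{\mathsf h}}^2\le32\gamma$ and $|w_j|^2\le32\beta$. By (9) and the triangle inequality, $\lambda^{-1}\|\phi_0w_0-\phi_jw_j\|_Z^2\lesssim\iota\beta$. Hence $|e|^2\lesssim J\iota\beta$.

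The range of $\mathbf A$ lies in the orthogonal sum of the $J$ spaces $\{(\phi_jv)|_{D_j^{\mathsf h}}\}$ and the coordinates of all other rows. By part 3 of Lemma 1, the projection of $\eta$ has squared norm at most $J\beta$. Therefore

$$(\hat v_0-w_0)^\top V_J(\hat v_0-w_0)\lesssim\iota^2\beta.$$

Because $V_J$ is block diagonal, Cauchy–Schwarz and Lemma 4 give

$$\Big|\sum_{i:\,x_i\text{ regular}}\phi_0(x_i)^\top(\hat v_{0,i}-w_{0,i})\Big|\lesssim\iota\sqrt{\beta\operatorname{tr}(V_J^{-1}\Sigma(\mathbf x))}\lesssim\iota\sqrt{\beta\tau_{J+1}}.$$

*Remaining terms.* Inputs that are not regular contribute at most $U$. Replacing $\bar f$ by $f$ costs at most $1/T\le\sqrt{\beta\tau_{J+1}}$. The four errors sum to at most $W$ when $c_1$ is large. ∎

*Proof of Lemma 6.* We bound the coverage term and the head term in turn.

*Coverage.* Apply Lemma 2 to the safe proposals of each task. The weight $p$ increases each sensitivity by a factor of at most $1/p$, so

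$$\sum_t\sum_{i:\,z_{t,i}\text{ safe}}\min\{1,\omega_i(z_{t,i})\}\lesssim Md\iota^2/p.$$

This bounds both the sum of the regular sensitivities and the number of safe proposals that are not regular.

For the unsafe proposals, fix $i$ and $j$. Let $I_t$ indicate that $z_{t,i}$ violates (3) for this $j$. By Lemma 2, the sum of $I_t$ over rounds labelled $(\ell,j,\mathsf c)$ is at most $2k+O(d\iota^2/\rho)$. Inequality (M) then gives $p\sum_tI_t\lesssim d(k+L)\iota^2$. Summing over $i$ and $j$, and using Cauchy–Schwarz on the first term of (4), we obtain

$$p\sum_tU_t\lesssim\iota\sqrt{\gamma MdT}+\iota^3Md(k+L).\tag{10}$$

*Heads.* Let $Q_{j,i}$ and $b_{j,i}$ be the task-$i$ summands of $Q_j$ and $b_j(\phi_j,\mathbf x)$. For regular $x_i$ and $v,v'\in\mathbb R^k$, inequality (2) gives

$$\begin{aligned}
(\phi_0(x_i)^\top v)^2&\le2(\phi_j(x_i)^\top v')^2+2\big(\phi_0(x_i)^\top v-\phi_j(x_i)^\top v'\big)^2\\
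&\le2\big(b_{j,i}+\lambda\omega_i(x_i)\big)\,Q_{j,i}(v,v').
\end{aligned}$$

Minimize over $v'$, take the largest ratio over $v$, and sum over the tasks. By (4) and $\lambda/\gamma=1/\beta$,

$$\operatorname{tr}(H_j^{-1}\Sigma(\mathbf x))\le2b_j(\phi_j,\mathbf x)+2U^2/\beta.$$

Put $\bar b_{j,t}=\mathbb E_{\mathbf x\sim\pi_j}b_j(\bar\phi,\mathbf x)$. Since $\bar\phi\in\Phi_j$, the choice of $\phi_j$ implies $\epsilon_j\le2\bar b_{j,t}+2U_t^2/\beta$. Consequently,

$$W_t\lesssim\iota^{3/2}\big(U_t+\sqrt{\beta/T}\big)+\iota\Big(\beta\sum_j\bar b_{j,t}\Big)^{1/2}.\tag{11}$$

The backbone $\bar\phi$ does not change with $t$. The usual log-determinant telescoping therefore bounds the sum of $b_j(\bar\phi,\mathbf x_t)$ over rounds labelled $(\ell,j,\mathsf h)$ by $2Mk\log(1+T)$. Each term lies in $[0,M]$, so (M) gives $p\sum_t\bar b_{j,t}\lesssim Mk\iota$. By Cauchy–Schwarz,

$$p\sum_t\Big(\beta\sum_j\bar b_{j,t}\Big)^{1/2}\lesssim\iota\sqrt{\beta MkT}.$$

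Combining this with (10) and (11) proves the bound. Taking $r=O(\iota)$ in each use of (M) makes the total failure probability at most $\delta/4$. ∎

## Appendix B. Lower Bound

We build one class for the last two terms of $\mathcal R$ and another for the first term. Auxiliary symbols in this appendix are unrelated to those of Algorithm 1.

### B.1 Construction

Set

$$G=\lceil10^6L/d\rceil,\qquad L_0=L/G,\qquad M_0=\lfloor M/G\rfloor,\qquad N=\lfloor e^{L_0}\rfloor,$$

$$m=\lfloor d/40000\rfloor,\qquad n=40000m,\qquad B=320000.$$

For large $c_2$ we have $G\le M$, $4\iota_0\le L_0\le m/12$ and $Bk\le m/16$. Moreover, $k\iota_0/m$ is as small as we wish, and $G=1$ whenever $L\le d/c_2$.

We first construct a problem for one group of $M_0$ tasks. Contexts are uniform on $[MT^2]$, and actions are pairs $(a,v)\in[N]\times\{\pm1\}^k$. For each $u\in[N]$ and each input $x=(C,a,v)$, independently draw $\xi_u(x)$ from $\mathcal N(0,I_k)$ conditioned on $|\xi_u(x)|^2\le Bk$. Define

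$$\phi_u(x)=\frac12\Big(\mathbb I\{a=u\}\frac v{\sqrt k}+\frac{\xi_u(x)}{\sqrt m}\Big).$$

Then $|\phi_u|\le1$. By Markov's inequality, the density of each $\xi_u(x)$ is at most $e^{2/B}$ times the standard Gaussian density.

The first summand hides the good actions among $N$ candidates. The second makes every input slightly informative, which keeps the eluder dimension small.

**Lemma 7.** *With probability at least $1-e^{-nm}$, the class $\mathcal F_0=\{\phi_u^\top w:u\in[N],\ |w|\le\sqrt k\}$ has $\dim_E(\mathcal F_0,\alpha)<n\le d$.*

*Proof.* Stack the vectors $2\phi_u(x)$ as $\Psi(x)=e(x)+\xi(x)/\sqrt m\in\mathbb R^{Nk}$, where $|e(x)|=1$. Every element of $\mathcal F_0-\mathcal F_0$ has the form $\langle g,\Psi(\cdot)\rangle$, where $|g|\le\sqrt k$ and $g$ is supported on at most two blocks. The restriction of $\Psi(x)$ to any two blocks has norm at most 2.

Suppose an eluder sequence of length $n$ exists. Its inputs are necessarily distinct. Divide each witness by $\epsilon'\ge\alpha$, and round it within its two blocks to a $1/(4\sqrt n)$-net. Writing $\Psi_l=\Psi(x_l)$, the rounded witnesses satisfy

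$$\sum_{l<j}\langle g_j,\Psi_l\rangle^2\le3,\qquad|\langle g_j,\Psi_j\rangle|\ge\tfrac12\qquad(j\in[n]).\tag{12}$$

The number of choices for each pair $(x_j,g_j)$ is at most

$$MT^2N2^k\cdot N^2\big(12\sqrt{nk}/\alpha\big)^{2k}\le e^{m/2}.\tag{13}$$

Fix a sequence of such pairs with distinct inputs and nonzero $g_j$. We claim that (12) has probability at most $e^{-2nm}$ for unconditioned Gaussian $\xi$. Put

$$S_l=\sum_{j>l}g_jg_j^\top,\qquad q_l=\Psi_l^\top S_l\Psi_l.$$

Then (12) implies $\sum_lq_l\le3n$. There are two cases, and which one holds depends only on the fixed $g_j$.

*Case 1: $\log\det(I+S_{n/2})\ge n/2700$.* For a standard Gaussian $\xi$, a fixed vector $a$ and $S\succeq0$,

$$\mathbb E\,e^{-(a+\xi)^\top S(a+\xi)/2}\le\det(I+S)^{-1/2}.$$

The $q_l$ are independent, and $S_l\succeq S_{n/2}$ for $l\le n/2$. Hence

$$\Pr\Big(\sum_lq_l\le3n\Big)\le e^{3nm/2}\prod_l\mathbb E\,e^{-mq_l/2}\le\exp\Big(\frac{3nm}2-\frac{n^2}{10800}\Big)\le e^{-2nm}.$$

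*Case 2: $\log\det(I+S_{n/2})<n/2700$.* Put

$$h_l=(I+S_l)^{-1}g_l,\qquad\kappa_l=g_l^\top h_l=|h_l|^2+h_l^\top S_lh_l,\qquad\zeta_l=\frac{\langle h_l,\xi(x_l)\rangle}{|h_l|}.$$

The $\zeta_l$ are independent standard normals. We have

$$\langle g_l,\Psi_l\rangle=h_l^\top S_l\Psi_l+h_l^\top e(x_l)+|h_l|\zeta_l/\sqrt m,$$

so (12) and Cauchy–Schwarz imply $\frac14\le3\kappa_l(q_l+1+\zeta_l^2/m)$.

Suppose also that $\sum_l\zeta_l^2\le10nm$. Then the factors $q_l+1+\zeta_l^2/m$ sum to at most $14n$, so at most $n/4$ of them exceed 56. Thus at least $n/4$ indices $l>n/2$ have $\kappa_l\ge1/672$. This gives

$$\log\det(I+S_{n/2})=\sum_{l>n/2}\log(1+\kappa_l)\ge\frac n{4\cdot673},$$

which contradicts the case assumption. So (12) forces $\sum_l\zeta_l^2>10nm$. Since $\mathbb Ee^{\zeta_l^2/4}=\sqrt2$, this has probability at most $2^{n/2}e^{-5nm/2}\le e^{-2nm}$. The claim follows.

Event (12) involves at most $2n^2$ of the vectors $\xi_u(x)$. Conditioning therefore multiplies its probability by at most $e^{4n^2/B}=e^{nm/2}$. A union bound over the at most $e^{nm/2}$ sequences finishes the proof. ∎

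Say that a sequence $x_1,\dots,x_T$ *exposes* $u$ if $\big\|\sum_t\xi_u(x_t)\xi_u(x_t)^\top\big\|>16T$.

**Lemma 8.** *With probability at least $1-e^{-mT/2}$, every sequence of $T$ distinct inputs exposes fewer than $m$ indices.*

*Proof.* A standard Gaussian $T\times k$ matrix has norm above $\sqrt T+\sqrt k+r$ with probability at most $e^{-r^2/2}$ (Davidson and Szarek, 2001). Take $r=2\sqrt T$. A fixed sequence then exposes a fixed $u$ with probability at most $e^{-2T+2T/B}\le e^{-3T/2}$.

These events are independent across $u$, and $N\le e^{T/2}$. So a fixed sequence exposes $m$ indices with probability at most $e^{-mT}$. By (13), there are at most $e^{mT/2}$ sequences. ∎

Fix a table $\xi$ that satisfies both lemmas. The agent may know this table.

### B.2 Regret of One Group

Set

$$s=\frac1{16}\max\Big\{\sqrt{\frac{L_0}{M_0k}},\ \frac{L_0}{M_0k}\Big\},\qquad\Delta^2=\frac{ms}{4T}.$$

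Draw $u$ uniformly from $[N]$ and use the backbone $\phi_u$. Independently draw $\theta$ uniformly from $\{\pm\Delta\}^{M_0k}$. Since $ks\le k+L$, we have $|\theta_i|^2=k\Delta^2\le1$, so Assumptions 1.1 and 1.3 hold.

**Lemma 9.** *Under this prior, every algorithm has expected regret*

$$\Omega\Big(\sqrt{M_0dT\big(\sqrt{M_0kL_0}+L_0\big)}\Big).$$

*Proof.* With probability at least $1/2$, no task sees the same context twice. Condition on such contexts and on the agent's random seed.

*Stopping.* Let $\sigma_u$ be the first round whose chosen actions either include one with $a=u$, or make $\|\sum_{t'\le t}\xi_u(x_{t',i})\xi_u(x_{t',i})^\top\|$ exceed $16T$ for some task. Let $E_u=\{\sigma_u\le T\}$. By Lemma 8, at most $M_0(T+m)$ of the events $E_u$ occur on any trajectory.

Modify the instance so that all mean rewards are zero from round $\sigma_u$ on. This does not change the probability of $E_u$. Let $P_u$ be the law of the rewards in the modified instance, averaged over $\theta$. Let $P_0$ be the law of pure standard Gaussian noise.

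List the rewards as $y_1,\dots,y_{M_0T}$, ordered by round and then by task. Given $\theta$ and the earlier rewards, $y_r$ has mean $\mu_r=\langle a_r,\theta\rangle$. Here $a_r$ is determined by earlier rounds. It holds $\xi_u(x_{t,i})/(2\sqrt m)$ in block $i$ if $t<\sigma_u$, and it is zero otherwise. By the definition of $\sigma_u$,

$$\sum_ra_ra_r^\top\preceq\frac{4T}mI.\tag{14}$$

*First divergence bound.* For fixed $u$, the chain rule and (14) give

$$I(\theta;y)+\operatorname{KL}(P_u\|P_0)=\frac12\,\mathbb E\sum_r\mu_r^2\le\frac{M_0ks}2.\tag{15}$$

*Second divergence bound.* Given $y_{<r}$, the law of $y_r$ is a Gaussian mixture. Its $\chi^2$-divergence from $\mathcal N(0,1)$ is $\mathbb Ee^{\mu\mu'}-1$, where $\mu,\mu'$ are independent posterior draws of $\mu_r$. We have $\mu_r^2\le Bk^2s/(16T)$ and $|\mu_r|\le1$. Using $\operatorname{KL}\le\chi^2$ and $e^z\le1+z+z^2$ for $|z|\le1$,

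$$\operatorname{KL}(P_u\|P_0)\le\sum_r\mathbb E\big(\mathbb E[\mu_r\mid y_{<r}]\big)^2+M_0T\Big(\frac{Bk^2s}{16T}\Big)^2.$$

The last term is at most $M_0ks^2$, because $T\ge B^2k^3$.

For the sum, let $\hat\theta=\mathbb E[\theta\mid y]$ be the final posterior mean. Then $\mathbb E[\mu_r\mid y_{<r}]=\mathbb E[\langle a_r,\hat\theta\rangle\mid y_{<r}]$. By Jensen's inequality and (14), the sum is at most $(4T/m)\,\mathbb E|\hat\theta|^2$.

Apply Pinsker's inequality to each coordinate of $\theta$. The coordinates are independent under the prior, so (15) gives

$$\mathbb E|\hat\theta|^2\le2\Delta^2I(\theta;y)\le\Delta^2M_0ks.$$

The sum is therefore at most $M_0ks^2$. Combining the two bounds with the choice of $s$,

$$\operatorname{KL}(P_u\|P_0)\le M_0k\min\{s/2,\ 2s^2\}\le L_0/32.$$

*Fano's argument.* Put $\bar p=\frac1N\sum_uP_u(E_u)$ and $\bar q=\frac1N\sum_uP_0(E_u)$. We have $\bar q\le M_0(T+m)/N\le e^{-L_0/2}$. Data processing and joint convexity of relative entropy give

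$$\bar p\log(1/\bar q)-\log2\le L_0/32.$$

Since $L_0\ge4$, this implies $\bar p\le1/2$.

The action $(u,\operatorname{sign}\theta_i)$ has mean at least $\frac38\sqrt k\Delta$. Every action with $a\ne u$ has mean at most $\frac18\sqrt k\Delta$. Outside $E_u$, the regret is thus at least

$$\tfrac14M_0T\sqrt k\,\Delta=\tfrac18M_0\sqrt{kmsT}.$$

The lemma follows from $m\gtrsim d$ and $M_0ks\ge(\sqrt{M_0kL_0}+L_0)/32$. ∎

### B.3 Proof of Theorem 1.2

Take $G$ disjoint copies of the context space, and assign $M_0$ tasks to each copy. Leftover tasks use the first copy and have zero heads. A backbone consists of one index $u$ for each copy, so $\log|\Phi|\le GL_0=L$.

Lemma 7 gives Assumption 1.4. If $L\le d/c_2$, there is only one copy, and the eluder bound holds on the whole input space.

Draw the parameters of the groups independently. For any one group, the other groups can be simulated as part of the agent's randomness, so Lemma 9 applies to it. Summing over the groups and using $GM_0\ge M/2$ gives expected regret

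$$\Omega\Big(\sqrt{MdT\big(\sqrt{MkL}+L\big)}\Big)=\Omega\big(M^{3/4}(kL)^{1/4}\sqrt{dT}+\sqrt{MdLT}\big).$$

For the first term of $\mathcal R$, use the standard hypercube instance. There is a single backbone $\phi(v)=v/\sqrt k$ on the actions $v\in\{\pm1\}^k$. Its eluder dimension is $O(k\iota_0)\le d$, by the bound for linear classes of Russo and Van Roy (2013). Draw all head coordinates independently and uniformly from $\{\pm\sqrt{k/(4T)}\}$. The mean rewards lie in $[-1,1]$ because $T\ge k^2$.

Flipping one coordinate changes the means of one task by $1/\sqrt T$. The two laws of the history then have relative entropy $1/2$, and hence total variation distance at most $1/2$. So in every round, each coordinate of each action has the wrong sign with probability at least $1/4$. Each wrong sign costs $1/\sqrt T$, and the expected regret is at least $Mk\sqrt T/4$.

Choose whichever of the two classes gives the larger bound. Its average regret under the prior is $\Omega(\mathcal R)$, so some instance in that class has expected regret $\Omega(\mathcal R)$. ∎
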